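# A Short Convergence Proof for Adaptive Incentive Design in Taxi Repositioning under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li et al. (CDC 2023) state that their single-loop incentive algorithm attains the rate $O(k^{-2/7})$ for the drivers' equilibrium gap and $O(k^{-1/4})$ for the designer's optimality gap. We show that the first rate is false as stated, and give a short, self-contained proof of a corrected theorem. The correction adds two conditions to their assumptions: uniform strict complementarity of the equilibria, and a bounded moment of order greater than two for the drivers' gradient noise. Both expected gaps are then $O(k^{-2/7})$. Without the moment condition they are $O(k^{-2/7}\log k)$, which still gives the designer's rate. Two examples show that the drivers' rate fails if either condition is dropped.**

## I. Introduction

A ride-hailing platform can steer idle drivers by paying regional bonuses. The drivers respond by playing a game, so choosing the bonuses is a bi-level problem. Solving the game after every change of bonus is expensive, which motivates algorithms that update both levels together.

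Two-timescale methods of this kind are analyzed in [3]. Liu et al. [2] extend them to games on simplices with a strongly convex upper-level objective. Li et al. [1] apply that algorithm to taxi repositioning under the Polyak–Łojasiewicz (PL) condition. Their main result [1, Theorem 3] asserts the two rates above. Its proof, the only one we know, quotes the whole lower-level analysis from [2] and a summation lemma from [3].

The quoted analysis assumes *strong stability* [2, Assumption 5.1], which in the notation below reads

$$\langle v_\theta(x),x-x_*(\theta)\rangle\ge D(x_*(\theta),x)\quad\text{for all }x. \tag{1}$$

Reference [1] regards this as a consequence of strong monotonicity. However, if some driver has two choices, the Kullback–Leibler (KL) divergence on the right is unbounded, while the left side is bounded. So (1) is never available under the assumptions of [1].

This paper makes two contributions. First, we prove both rates after adding uniform strict complementarity and, for the drivers' rate, a noise moment of order greater than two. The first condition amounts to (1) with its right side truncated at a constant. Second, we show that the drivers' rate needs both additions. Our theorem therefore falls short of the printed statement, which is false.

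The proof differs from [1] in comparing the iterate directly with the unmixed equilibrium. The lower level then reduces to one drift inequality, and one induction gives all the rates. No sensitivity formula or smallness condition on the step-size constants is used.

The tools are classical. The mixing estimate goes back to [4], the PL descent step is as in [5], and the induction is a form of Chung's lemma [6]. Exponential potentials for processes with negative drift come from Hajek [7]. Pemantle and Rosenthal [8] found that two moments is the threshold for such processes, and our Example 2 adapts their construction. Azizian et al. [9], [10] analyze the local shape of the KL divergence and the resulting slow convergence at boundary solutions, which underlie (10) and Example 1.

Section II gives the setup, Section III the proof, and Section IV the counterexamples. Section V concludes.

## II. Basic Setup of the Repositioning Problem

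The city is a graph on $N=\{1,\dots,n\}$. Node $i$ has neighbor set $N^i$, and $m:=\max_i|N^i|$. The designer minimizes $f_*(\theta):=f(x_*(\theta))$, where $x_*(\theta)$ is the drivers' Nash equilibrium under the incentive $\theta\in\mathbb R^n$. Norms are Euclidean unless marked.

### A. Drivers' Game at Lower Level

Agent $i$ chooses $x^i\in\Delta(N^i)$ to minimize a cost $u^i(x;\theta)$. In [1] this cost is quadratic with incentive term $-\theta^\top x^i$, a form we do not need. Put $\mathscr A:=\prod_i\Delta(N^i)$ and $v_\theta(x):=[\nabla_{x^i}u^i(x;\theta)]_{i\in N}$. The equilibrium satisfies

$$\langle v_\theta(x_*(\theta)),x-x_*(\theta)\rangle\ge0\quad\text{for all }x\in\mathscr A. \tag{2}$$

The divergence $D(z,y):=\sum_{ij}z^{ij}\log(z^{ij}/y^{ij})$ is jointly convex and obeys the standard bounds

$$\sum_{ij}\big(\sqrt{z^{ij}}-\sqrt{y^{ij}}\big)^2\le D(z,y)\le\sum_{ij}\frac{(z^{ij}-y^{ij})^2}{y^{ij}}. \tag{3}$$

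Let $x_0=\tilde x_0$ be the uniform profile. Given an estimate $\hat v_k$ of $v_{\theta_k}(\tilde x_k)$, the drivers take a KL mirror step and then mix:

$$x_{k+1}^{ij}=\frac{\tilde x_k^{ij}e^{-\beta_k\hat v_k^{ij}}}{\sum_l\tilde x_k^{il}e^{-\beta_k\hat v_k^{il}}},\qquad \tilde x_{k+1}=(1-\gamma_k)x_{k+1}+\gamma_kx_0 .$$

The step starts from $\tilde x_k$, as in [2, Algorithm 2], whose analysis [1] quotes. Reference [1] prints $x_k$ there; Example 2 applies to both versions.

### B. Incentive Designer at Upper Level

The designer has a surrogate gradient $\tilde\nabla f$ with $\tilde\nabla f(\theta,x_*(\theta))=\nabla f_*(\theta)$. It draws an estimate $\hat\nabla f_k$ of $\tilde\nabla f(\theta_k,\tilde x_{k+1})$ and sets $\theta_{k+1}=\theta_k-\alpha_k\hat\nabla f_k$, starting from $\theta_0=0$. For arbitrary $\alpha,\beta>0$, the step sizes are

$$\alpha_k=\alpha(k+1)^{-1/2},\qquad\beta_k=\beta(k+1)^{-2/7},\qquad\gamma_k=(k+1)^{-4/7}.$$

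## III. Main Results

Assumptions 1–3 are those of [1]. We impose them for all $x,x'\in\mathscr A$ and all $\theta$ in a convex set $\Theta$ that is assumed to contain the iterates. The choice $\Theta=\mathbb R^n$ gives the printed version; see Remark 1. All constants are positive.

*Assumption 1:*

1. $\|v_\theta(x)\|_\infty\le V_u$.
2. $\langle v_\theta(x)-v_\theta(x'),x-x'\rangle\ge\mu_v\|x-x'\|^2$.
3. $\|v^i_\theta(x)-v^i_\theta(x')\|^2\le H_u^2D(x,x')$ for each $i$.
4. $\|\nabla_\theta v_\theta(x)\|\le\rho_\theta$ and $\|[\nabla_xv_\theta(x)]^{-1}\|\le1/\rho_x$.

*Assumption 2:* With $f_{\min}:=\min f_*$:

1. $\|\nabla f_*(\theta)\|^2\ge\mu_f[f_*(\theta)-f_{\min}]$.
2. $\nabla f_*$ is $L_f$-Lipschitz.
3. $\|\nabla f_*(\theta)\|\le M$.
4. $\|\tilde\nabla f(\theta,x)-\tilde\nabla f(\theta,x')\|^2\le\tilde H^2D(x,x')$.

The square in the PL condition is missing from its statement in [1], but is used in the proofs there.

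*Assumption 3:* Let $\mathscr F_k^x$ and $\mathscr F_k^\theta$ be the histories just before $\hat v_k$ and $\hat\nabla f_k$ are drawn. Given the respective history, each estimate is unbiased and has uniformly bounded mean squared error.

We now state the two additions. The *excess cost* of moving from $i$ to $j$ at equilibrium is

$$s^{ij}(\theta):=v_\theta^{ij}(x_*(\theta))-\min_lv_\theta^{il}(x_*(\theta)).$$

By (2), it vanishes whenever $x_*^{ij}(\theta)>0$.

*Assumption 4 (uniform strict complementarity):* There is $\kappa\in(0,1]$ such that $\max\{x_*^{ij}(\theta),s^{ij}(\theta)\}\ge\kappa$ for all $\theta\in\Theta$, $i\in N$ and $j\in N^i$.

This holds, for example, if the equilibria stay away from the boundary.

*Assumption 5:* For some $p>2$, the moments $\mathbb E[\|\hat v_k-v_{\theta_k}(\tilde x_k)\|^p\mid\mathscr F_k^x]$ are uniformly bounded.

Gaussian noise, as in the simulation of [1], has this property. By Jensen's inequality we may take $p\le3$.

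### A. Convergence Result

The gaps of [1], taken in expectation as in [2], are

$$\varepsilon_k^x:=\mathbb E\,D\big((1-\gamma_k)x_*(\theta_{k-1})+\gamma_kx_0,\ \tilde x_k\big),\qquad\varepsilon_k^\theta:=\mathbb Ef_*(\theta_k)-f_{\min}.$$

We control both through

$$d_k:=D(x_*(\theta_{k-1}),\tilde x_k).$$

Write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathscr F_{k-1}^\theta]$, and note that $d_k$ is known under this conditioning. Throughout, $k$ is large, and $c,C$ denote positive constants that are independent of $k$ and may change from line to line.

Mixing gives $\tilde x_k^{ij}\ge\gamma_{k-1}/m$. Hence, for every $z\in\mathscr A$,

$$\log(1/\tilde x_k^{ij})\le C\log k,\qquad D(z,\tilde x_k)\le C\log k,\qquad D(z,x_0)\le n\log m. \tag{4}$$

Assumption 2(4) with $x'=x_0$ gives $\|\tilde\nabla f\|\le M+2\tilde H\sqrt{n\log m}$. So both gradient estimates have bounded conditional second moments.

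***Lemma 1:*** Under Assumptions 1–4, we have $d_{k+1}\le d_k+Y_k$, where

$$\mathbb E_kY_k\le-c\beta_k\min\{1,d_k\}+C\beta_k^2. \tag{5}$$

If Assumption 5 also holds, then $\mathbb E_k|Y_k|^p\le C\beta_k^p$.

*Proof:* Put $y=\tilde x_k$, $z=x_*(\theta_{k-1})$, $z'=x_*(\theta_k)$ and $r=\|z'-z\|$. By convexity and (4), mixing raises $D(z',\cdot)$ by at most $\gamma_kn\log m$. We may therefore take

$$Y_k:=\underbrace{D(z',y)-D(z,y)}_{\Delta_1}+\underbrace{D(z',x_{k+1})-D(z',y)}_{\Delta_2}+\gamma_kn\log m. \tag{6}$$

*The equilibrium.* Strong monotonicity and (2), applied at both equilibria, give

$$\mu_vr^2\le\langle v_{\theta_{k-1}}(z')-v_{\theta_k}(z'),z'-z\rangle\le\rho_\theta\|\theta_k-\theta_{k-1}\|\,r .$$

The same computation for any two incentives shows that $x_*$ is Lipschitz on $\Theta$. In particular,

$$\mathbb E_kr^2\le C\alpha_k^2. \tag{7}$$

Each coordinate of $x_*$ is continuous, with values in $\{0\}\cup[\kappa,1]$. Since $\Theta$ is connected, all equilibria have the same support $S$. Define

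$$q(z,y):=\|z-y\|^2+\sum_{ij\notin S}y^{ij}.$$

Because $\langle v_{\theta_k}(z'),y-z'\rangle=\sum_{ij}s^{ij}(\theta_k)y^{ij}$, strong monotonicity and Assumption 4 give

$$\langle v_{\theta_k}(y),y-z'\rangle\ge c\,q(z',y), \tag{8}$$

and the triangle inequality gives

$$q(z',y)\ge\tfrac12q(z,y)-r^2. \tag{9}$$

If $q(z,y)\le\kappa^2/4$, then $y^{ij}\ge\kappa/2$ on $S$, and (3) yields $D(z,y)\le(2/\kappa)q(z,y)$. So in all cases

$$q(z,y)\ge(\kappa^2/4)\min\{1,D(z,y)\}. \tag{10}$$

*The term $\Delta_1$.* By the mean value theorem,

$$\Delta_1=\sum_{ij\in S}(z'^{ij}-z^{ij})\log(w^{ij}/y^{ij})$$

for some $w$ between $z$ and $z'$. On $S$ we have $w^{ij}\ge\kappa$, and therefore $|\log(w^{ij}/y^{ij})|\le C|w^{ij}-y^{ij}|\log k$. Indeed, if $y^{ij}\ge\kappa/2$, the logarithm is Lipschitz on the relevant interval. Otherwise $|w^{ij}-y^{ij}|\ge\kappa/2$, and (4) applies. Thus

$$|\Delta_1|\le C\,r\,(\|z-y\|+r)\log k. \tag{11}$$

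*The term $\Delta_2$.* Hoeffding's lemma [11] states that $\log\mathbb Ee^X\le\mathbb EX+B^2/2$ whenever $|X|\le B$. Applying it for each agent,

$$\Delta_2=\beta_k\langle\hat v_k,z'\rangle+\sum_i\log\sum_jy^{ij}e^{-\beta_k\hat v_k^{ij}}\le-\beta_k\langle\hat v_k,y-z'\rangle+\tfrac12\beta_k^2\|\hat v_k\|^2. \tag{12}$$

By (8) and (9), for some $c_1>0$,

$$\mathbb E[\Delta_2\mid\mathscr F_k^x]\le-2c_1\beta_kq(z,y)+C\beta_kr^2+C\beta_k^2 .$$

Young's inequality in (11) gives $|\Delta_1|\le c_1\beta_kq(z,y)+Cr^2\log^2k/\beta_k$. Adding these and using (7),

$$\mathbb E_kY_k\le-c_1\beta_kq(z,y)+C\big(\beta_k^2+\gamma_k+\alpha_k^2\log^2k/\beta_k\big).$$

The bracket is $O(\beta_k^2)$, because $\alpha_k^2/\beta_k=O(k^{-5/7})$. With (10), this proves (5).

Finally, (11) and the equality in (12) give $|Y_k|\le C(r\log k+\beta_k\|\hat v_k\|+\gamma_k)$. Since $r$ is bounded and $p\le3$, Assumption 5 yields $\mathbb E_k|Y_k|^p\le C(\alpha_k^2\log^pk+\beta_k^p)\le C\beta_k^p$. ∎

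The upper level needs only the usual descent step.

***Lemma 2:*** Under Assumptions 1–3,

$$\varepsilon_k^x\le\mathbb Ed_k+C\gamma_k\log k,\qquad\varepsilon_{k+1}^\theta\le\Big(1-\frac{\mu_f\alpha_k}2\Big)\varepsilon_k^\theta+C\alpha_k\big(\mathbb Ed_{k+1}+\alpha_k\big).$$

*Proof:* The first bound follows from convexity and (4). For the second, put $g=\nabla f_*(\theta_k)$ and $\tilde g=\tilde\nabla f(\theta_k,\tilde x_{k+1})$. Smoothness gives

$$\mathbb E[f_*(\theta_{k+1})\mid\mathscr F_k^\theta]-f_*(\theta_k)\le-\alpha_k\langle g,\tilde g\rangle+C\alpha_k^2\le-\frac{\alpha_k}2\|g\|^2+\frac{\alpha_k}2\|g-\tilde g\|^2+C\alpha_k^2 .$$

Now use $\|g-\tilde g\|^2\le\tilde H^2d_{k+1}$ and the PL condition, and take expectations. ∎

***Theorem 3:*** Let $\alpha,\beta>0$, and suppose Assumptions 1–4 hold.

(a) Both $\varepsilon_k^x$ and $\varepsilon_k^\theta$ are $O(k^{-2/7}\log k)$. In particular, $\varepsilon_k^\theta=O(k^{-1/4})$.

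(b) If Assumption 5 also holds, then both $\varepsilon_k^x$ and $\varepsilon_k^\theta$ are $O(k^{-2/7})$.

*Proof:* We use one elementary fact. Suppose that $a_k\le1$, $ka_k\to\infty$, and $b_{k+1}\ge(1-1/k)b_k>0$ for large $k$. Then, for a nonnegative sequence $w_k$,

$$w_{k+1}\le(1-a_k)w_k+Ca_kb_k\ \text{ for large }k\quad\Longrightarrow\quad w_k=O(b_k). \tag{13}$$

Indeed, if $w_k\le Kb_k$ with $K\ge2C$ and $ka_k\ge2$, then $w_{k+1}\le K(1-a_k/2)b_k\le Kb_{k+1}$.

By Lemma 2 and (13) with $a_k=\mu_f\alpha_k/2$, it suffices to prove each rate for $\mathbb Ed_k$.

(a) By (4), $\min\{1,d_k\}\ge c\,d_k/\log k$. So (5) gives

$$\mathbb Ed_{k+1}\le(1-c\beta_k/\log k)\,\mathbb Ed_k+C\beta_k^2,$$

and (13) gives $\mathbb Ed_k=O(\beta_k\log k)$.

(b) By (4), we can fix $\lambda\in(0,1]$ so small that $e^{\lambda d_{k+1}}\le C\beta_k^{2-p}$. Use this bound when $Y_k>1$, and use $e^t\le1+t+t^2$ for $t\le1$ otherwise:

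$$e^{\lambda d_{k+1}}\le e^{\lambda d_k}(1+\lambda Y_k+Y_k^2)+C\beta_k^{2-p}\,\mathbf 1\{Y_k>1\}.$$

The moment bound in Lemma 1 gives $\mathbb E_kY_k^2\le C\beta_k^2$ and $\mathbb E_k\mathbf 1\{Y_k>1\}\le C\beta_k^p$. Also, $\min\{1,d_k\}\ge1-e^{-\lambda d_k}$. Hence, by (5), the potential $W_k:=e^{\lambda d_k}-1$ satisfies

$$\mathbb E_kW_{k+1}\le(1-c\beta_k+C\beta_k^2)W_k+C\beta_k^2 .$$

By (13), $\mathbb Ed_k\le\mathbb EW_k/\lambda=O(\beta_k)$. ∎

### B. Role of the Assumptions

The proof of Theorem 3 does not depend on this subsection. We first show that Assumption 4 is a weakening of the stability hypothesis (1) on which [1] relies.

***Lemma 4:*** Under Assumption 1, Assumption 4 holds if and only if there is $c>0$ such that

$$\langle v_\theta(x),x-x_*(\theta)\rangle\ge c\min\{1,D(x_*(\theta),x)\}\quad\text{for all }\theta\in\Theta,\ x\in\mathscr A .$$

*Proof:* The forward direction follows from the arguments for (8) and (10). Conversely, let $z=x_*(\theta)$ and $z^{ij}<t\le1/(2m)$. Form $x$ by moving mass $t$ to $j$ from the largest coordinate of $z^i$. By (3), $t/6\le D(z,x)\le2t\le1$. By Assumption 1(3),

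$$ct/6\le\langle v_\theta(x),x-z\rangle\le t\,s^{ij}(\theta)+2H_ut^{3/2}.$$

Dividing by $t$ and letting $t\downarrow z^{ij}$ gives $s^{ij}(\theta)+2H_u\sqrt{z^{ij}}\ge c/6$ whenever $z^{ij}<1/(2m)$. This implies Assumption 4. ∎

With no added assumption, the algorithm still converges at a slower rate, which we do not claim is optimal.

***Proposition 5:*** Under Assumptions 1–3 alone, both gaps are $O(b_k)$, where $b_k=k^{-3/28}\log^{3/2}k$.

*Proof:* Keep the notation of Lemma 1. Integrating the derivative of $t\log(t/y^{ij})$ separately below and above $t=1/k$ shows that

$$|D(w,y)-D(w',y)|\le C(\|w-w'\|+1/k)\log k\quad\text{for all }w,w'\in\mathscr A .$$

This bounds $\Delta_1$, and also $d_k=D(z,y)-D(y,y)$. Relations (6), (7) and (12) do not use Assumption 4. Together with strong monotonicity and Jensen's inequality, they give

$$\mathbb Ed_{k+1}\le\mathbb Ed_k-c\beta_k(\mathbb Ed_k)^2/\log^2k+C\alpha_k\log k .$$

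Insert $(\mathbb Ed_k)^2\ge2b_k\mathbb Ed_k-b_k^2$ and apply (13) with $a_k=2c\beta_kb_k/\log^2k$. Lemma 2 and (13) finish the proof. ∎

*Remark 1:* For $\Theta=\mathbb R^n$, the designer's rate in [1] holds without any addition, but for a trivial reason. Assumption 2 makes $f_*$ bounded, and a gradient ascent step of size $1/L_f$ increases $f_*$ by at least $\|\nabla f_*\|^2/(2L_f)$. So $\nabla f_*\to0$ along a maximizing sequence, and the PL condition forces $f_*$ to be constant. Assumption 1(1) also excludes the term $-\theta^\top x^i$ on all of $\mathbb R^n$. This is why we allow a smaller $\Theta$. For such $\Theta$, we do not determine whether the designer's rate needs Assumption 4.

## IV. Counterexamples

Take two nodes, each with both nodes as neighbors. Let $u^i=\frac12\|x^i-h\|^2$ for a fixed $h$, and let $f\equiv0$ and $\hat\nabla f_k=0$. Then $\theta_k\equiv0$, and Assumptions 1 and 2 hold on $\mathbb R^2$, with 1(3) given by Pinsker's inequality. Adding the term $-\theta^\top x^i$ gives the quadratic model of [1], with the same trajectory and with the assumptions valid on a small ball. Both examples work for all $\alpha,\beta>0$.

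***Example 1 (Assumption 4 cannot be dropped):*** Let $h=(0,1)$ and use exact gradients, so that Assumptions 3 and 5 hold. The equilibrium is $x_*^i=(0,1)$, and all excess costs are zero.

Let $\pi_k$ be the first coordinate of $\tilde x_k^1$. The gradient is $(\pi_k,-\pi_k)$, so the mirror step multiplies $\pi_k$ by at least $e^{-2\beta_k\pi_k}$. Therefore

$$\pi_{k+1}\ge\pi_k-2\beta_k\pi_k^2+\gamma_k(\tfrac12-\pi_k).$$

If $\pi_k=o(k^{-1/7})$, then $\beta_k\pi_k^2=o(\gamma_k)$, so $\pi_k$ is eventually increasing. This contradicts $0<\pi_k\to0$. By (3), $\varepsilon_k^x\ge(\sqrt{\pi_k}-\sqrt{\gamma_k/2})^2$. Hence $\varepsilon_k^x$ is not $o(k^{-1/7})$, let alone $O(k^{-2/7})$.

***Example 2 (Assumption 5 cannot be dropped):*** Let $h=(\frac12,\frac12)$. Then $x_*=x_0$, and Assumption 4 holds. Following [8, Section 3], we time rare shocks so that their effects accumulate at one episode.

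For each large power of two $K$, put $\eta=2\beta_K$ and $T=\log K/(10\eta)$. For each integer $t\in[5/\eta,T]$, add an independent shock to $\hat v^{11}_{K-t}$. It equals $4t$ or $-4t$ with probability $t^{-2}$ each, and is zero otherwise. There is no other noise. The windows for different $K$ are disjoint, and each shock has mean zero and variance $32$, so Assumption 3 holds.

Within a window, $\eta/2\le\beta_k\le\eta$ and $\gamma_k/2\le\gamma_K$. Let $\pi_k$ now be the smaller coordinate of $\tilde x_k^1$. The two coordinates of the true gradient differ by at most $1$, so a step without a shock gives

$$\pi_{k+1}\le e^\eta\pi_k+\gamma_K .$$

Whatever the state at time $K-t$, one of the two signs of the shock gives $\pi_{K-t+1}\le e^{\eta-2\eta t}+\gamma_K$. Let $E_t$ be the event that this sign occurs and no further shock occurs before time $K$. These events are disjoint, and for large $K$,

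$$\mathbb P(E_t)\ge t^{-2}\Big(1-\sum_{l\ge5/\eta}2l^{-2}\Big)\ge\frac1{2t^2}.$$

On $E_t$,

$$\pi_K\le e^{-\eta t}+t\gamma_Ke^{\eta t}\le2e^{-\eta t},$$

because $t\gamma_Ke^{2\eta t}\le T\gamma_KK^{1/5}\to0$. Since $\eta t\ge5$, it follows that $D(x_0,\tilde x_K)\ge\frac12\log\frac1{4\pi_K}\ge\eta t/4$. Summing over $t$,

$$\varepsilon_K^x\ge\frac\eta8\sum_{5/\eta\le t\le T}\frac1t\ge c\,K^{-2/7}\log\log K .$$

If the mirror step starts from $x_k$, the same estimates hold for $x_k$ without the $\gamma_K$ terms. The final mixing adds at most $\gamma_K$, so the conclusion is unchanged.

## V. Conclusions

The drivers' rate in [1, Theorem 3] does not follow from the assumptions stated there. With uniform strict complementarity and a noise moment of order greater than two, one drift inequality gives the rate $O(k^{-2/7})$ at both levels. Neither condition can be removed for the drivers' rate. Without the moment condition, the designer's rate $O(k^{-1/4})$ still holds, and the drivers lose at most a logarithmic factor.
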